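# A short convergence proof for Q-learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Melo and Ribeiro on Q-learning with linear function approximation. We obtain all three of its conclusions: convergence with probability 1, the fixed-point equation of the limit and the error bound. The proof writes the error as a weighted average of its own past, and one inequality then gives both boundedness and convergence. We also show that the theorem is false as printed. We repair it by placing the square-summability condition on the step-sizes that the algorithm actually applies.

## 1 Introduction

Q-learning [21] estimates the optimal action values of a Markov decision process from a sampled trajectory. When the state-space is infinite, its table of values must give way to a finite parameterization. Melo and Ribeiro [8] proposed a linear one, in which each parameter is attached to a sample point and is updated through a kernel that shrinks onto that point. Their main theorem [8, Theorem 3.1] asserts convergence with probability 1 (w.p.1), identifies the limit and bounds its error.

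Their proof follows the ODE method. It uses a parameterized Poisson equation, continuous-time interpolation, Gronwall estimates, Hirsch's lemma, two time scales and a separate rescaling argument for boundedness.

In this paper, we replace all of this by two observations. First, once the kernel is absorbed into the step-size, each coordinate of the error is an explicit weighted average. Second, the only random quantities that must average out are two bounded sequences that *do not depend on the iterates*. Kronecker's lemma and the convergence of $L^2$-bounded martingales dispose of both.

The printed statement cannot be proved verbatim. It lets the kernel sharpen so fast that the iterates jump forever, even with independent samples and a Gaussian kernel (Example B.1). We therefore include the kernel in the condition $\sum_t\alpha_t^2<\infty$. This costs nothing for bounded kernels, nor for Gaussian kernels with $\alpha_t=O(1/t)$. Subsection 3.3.1 compares the two sets of hypotheses in full. The whole proof is in Appendix A. Appendix B contains only counterexamples and a complementary result.

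## 2 The framework of Markov decision processes

Consider a compact state-space $\mathcal X\subset\mathbb R^p$, a finite action set $\mathcal A$, transition kernels $\mathsf P_a$, a bounded reward $r(x,a,y)$ and a discount factor $0<\gamma<1$. All functions are measurable, $z=(x,a)$ denotes a state-action pair, and $\|\cdot\|$ is the sup-norm. The Bellman operator

$$(\mathbf HQ)(x,a)=\int\big[r(x,a,y)+\gamma\max_uQ(y,u)\big]\,\mathsf P_a(x,dy)$$

is a $\gamma$-contraction on bounded functions. Its fixed point is the optimal function $Q^*$.

A stationary policy $\pi$ and an arbitrary initial law generate the pairs $z_t=(x_t,a_t)$, the transitions $Y_t=(z_t,x_{t+1})$ and the rewards $r_t=r(Y_t)$. Let $\mathsf P_\pi$ be the kernel of $\{x_t\}$, with invariant probability measure $\mu_X$, and put $\mu_\pi(dx,a)=\mu_X(dx)\pi(x,a)$. The symbols $\mathbb E_\pi$ and $\|\cdot\|_q$ denote expectation and $L^q$-norm when $x_0\sim\mu_X$.

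As in [8, Definition B.1], the chain is *geometrically ergodic* if, for every initial law $\nu$, there is $R>1$ with

$$\sum_kR^k\,\|\nu\mathsf P_\pi^k-\mu_X\|_{TV}<\infty. \tag{2.1}$$

Here $\|\cdot\|_{TV}$ is the total mass of the variation measure. Write $\delta_k(x)=\|\mathsf P_\pi^k(x,\cdot)-\mu_X\|_{TV}\le2$.

We also treat the weaker textbook notion [9], which we call *pointwise* geometric ergodicity: $\delta_k(x)\le V(x)\lambda^k$ for some finite function $V$ and some $\lambda<1$. For such chains, $\int\delta_k\,d\mu_X$ decays geometrically [11, Theorem 2.1]. This citation is used only in the pointwise case.

## 3 Q-learning with linear function approximation

We first describe the approximation and the algorithm. We then state the theorem and discuss its conditions.

### 3.1 The linear architecture

Let $Q_\theta(z)=\xi^\top(z)\theta$ for $\theta\in\mathbb R^M$. The basis functions $\xi_1,\dots,\xi_M$ and the sample points $z^1,\dots,z^M$ satisfy

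$$\sum_j|\xi_j(z)|\le1\ \text{ for all }z,\qquad \xi_i(z^i)=1\ \text{ for all }i. \tag{3.1}$$

Then $\xi_j(z^i)=0$ for $j\ne i$, and therefore

$$Q_\theta(z^i)=\theta(i),\qquad\|Q_\theta\|=\|\theta\|. \tag{3.2}$$

### 3.2 Sample-based projection and convergence

Put $(\wp f)(i)=f(z^i)$ and $\mathcal Pf=Q_{\wp f}$. Both maps are linear and non-expansive. Hence $\theta\mapsto\wp\mathbf HQ_\theta$ is a $\gamma$-contraction, with a unique fixed point $\theta^*$. By (3.2), the residual

$$D=\mathbf HQ_{\theta^*}-Q_{\theta^*}$$

vanishes at every $z^i$.

Let $g_\varepsilon\ge0$ be a Dirac approximation, with $0<\int g_\varepsilon(z^i;\cdot)\,d\mu_\pi<\infty$. We need its defining property for only two functions at each sample point:

$$\lim_{\varepsilon\to0}\frac{\int g_\varepsilon(z^i;z)f(z)\,\mu_\pi(dz)}{\int g_\varepsilon(z^i;z)\,\mu_\pi(dz)}=f(z^i)\qquad\text{for }f=\xi_i\text{ and }f=D. \tag{3.3}$$

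Given $\varepsilon_0>0$ and step-sizes $\alpha_t\ge0$ and $0\le\beta_t<1$, set $\hat\alpha_t(i)=\alpha_tg_{\varepsilon_t}(z^i;z_t)$. The algorithm of [8] is

$$\theta_{t+1}(i)=\theta_t(i)+\hat\alpha_t(i)\big[r_t+\gamma\max_uQ_{\theta_t}(x_{t+1},u)-Q_{\theta_t}(z_t)\big], \tag{3.4a}$$

$$\varepsilon_{t+1}=(1-\beta_t)\varepsilon_t. \tag{3.4b}$$

**Theorem 3.1.** *Suppose that $(\mathcal X,\mathsf P_\pi)$ is geometrically ergodic and that (3.1) and (3.3) hold. Let $\{\alpha_t\}$ and $\{\beta_t\}$ be deterministic, with $\sum_t\beta_t=\infty$ and, for every $i$,*

$$\sum_t\hat\alpha_t(i)=\infty\quad\text{w.p.1}, \tag{3.5a}$$

$$\sum_t\|\hat\alpha_t(i)\|_2^2<\infty. \tag{3.5b}$$

*Then:*

1. ***Convergence:*** *From every $\theta_0$ and every initial law, $\theta_t\to\theta^*$ w.p.1.*
2. ***Limit of convergence:*** $Q_{\theta^*}=\mathcal P\mathbf HQ_{\theta^*}$.
3. ***Error bounds:*** $\displaystyle\|Q_{\theta^*}-Q^*\|\le\frac1{1-\gamma}\|\mathcal PQ^*-Q^*\|$.

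*The same holds for a pointwise geometrically ergodic chain if (3.5b) holds with $\|\cdot\|_q$ in place of $\|\cdot\|_2$, for some $q>2$.*

**Proof** The proof is given in Appendix A. □

### 3.3 Discussion

#### 3.3.1 Convergence conditions

Besides (3.5a), the step-size conditions printed in [8] are

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)<\infty,\qquad\beta_t=o(\alpha_t). \tag{3.6}$$

*The repaired condition.* Condition (3.5b) reads $\sum_t\alpha_t^2\int g_{\varepsilon_t}(z^i;\cdot)^2d\mu_\pi<\infty$. The argument in [8] treats a frozen $\varepsilon$ and then relies on (3.5a) to make $\varepsilon_t$ decrease slowly enough. Example B.1 shows that (3.5a) and (3.6) do not achieve this, so some further condition is unavoidable. In two common cases, (3.6) already implies (3.5b), for every $q$:

- The kernels are uniformly bounded.
- We have $\alpha_t=O(1/t)$ and $g_\varepsilon\le C\varepsilon^{-\kappa}$ for some $\kappa$, as for the Gaussian kernel of [8]. Indeed, $\beta_t=o(1/t)$ gives $\log(1/\varepsilon_t)=o(\log t)$, so $\hat\alpha_t(i)\le t^{-1+o(1)}$.

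*Conditions we do not need.* We use neither $\sum_t\beta_t^2<\infty$ nor $\beta_t=o(\alpha_t)$. Positivity of $\pi$ matters only insofar as it helps to secure (3.3) and (3.5a).

*Conventions.* We take Dirac approximations to be nonnegative. In [8] they have integral 1, the proof integrates them against $\mu_\pi$, and the limit is postulated without restriction on $f$. These requirements imply (3.3). The sample points in [8] are chosen with $|\xi_i(z^i)|=1$, but the proof uses $Q_\theta(z^i)=\theta(i)$, which requires the plus sign. That sign is necessary (Example B.2). It can always be arranged, without changing the span, by replacing $\xi_i$ with $-\xi_i$.

*Step-sizes computed from the data.* The averaging in [8], like ours, treats $\alpha_t$ as independent of the current sample. If arbitrary dependence is allowed, the conclusion fails even under (3.5) and (3.6) (Example B.3). However, [8] also suggests step-sizes built from level sets of the kernel, which confine the updates to shrinking neighborhoods of the sample points. The next result applies to such rules, needs no ergodicity and allows any power in place of the square.

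**Proposition 3.2.** *Assume (3.1), and let $\xi_i$ and $D$ be continuous at $z^i$ for each $i$. In (3.4a), let $\hat\alpha_t(i)\ge0$ be any function of $z_0,\dots,z_t$. Suppose there is an integer $m\ge2$ such that, w.p.1, for every $i$ and every neighborhood $U$ of $z^i$,*

$$\sum_t\hat\alpha_t(i)=\infty,\qquad\sum_t\hat\alpha_t(i)^m<\infty,\qquad\sum_t\hat\alpha_t(i)\,\mathbb I\{z_t\notin U\}<\infty.$$

*Then the three conclusions of Theorem 3.1 hold.*

**Proof** The proof is given in Appendix B. □

#### 3.3.2 Related work

Gordon [4] and Tsitsiklis and Van Roy [17] showed that non-expansive approximation preserves the Bellman contraction. Assertions 2 and 3 follow from that classical idea, and we prove them as in [8].

The closest algorithms are those of Borkar [1] and of Szepesvári and Smart [15]. The latter subtracts $\theta_t(i)$ where (3.4a) subtracts $Q_{\theta_t}(z_t)$, and its almost sure limit depends on the sampling distribution. More recently, Wang analyzed related schemes with a fixed kernel, by a Banach-space ODE method [19] and by concentration estimates [20]. Liu, Chen and Zhang [6] extended the stability theorem of Borkar and Meyn [2] to Markovian noise, for an update map that does not vary with time. We know of no earlier convergence argument for (3.4) other than that of [8].

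Our ingredients have precedents. Coordinatewise random step-sizes, combined with a sup-norm contraction, come from Jaakkola, Jordan and Singh [5] and Tsitsiklis [16]. Evaluating the noise at the fixed point is the device of Szepesvári and Littman [14] and Wainwright [18]. The weighted averages below are recursive kernel regression estimators of the kind introduced by Révész [10, 12]. Lemma A.2 is a mixingale convergence theorem in the spirit of McLeish [7], and we prove it by Gordin's martingale correction [3].

What we add is the reduction in Lemma A.1. It bounds the mismatch between the visited point and the sample point by $2(1-\xi_i(z_t))$ times the current error. This factor need only be small *on average*, which removes both the second time scale and the separate stability analysis.

## 4 Conclusions and future work

We have derived the convergence of (3.4) from one pathwise inequality and one lemma on random series. The three conclusions of [8, Theorem 3.1] hold once square-summability is imposed on the effective step-sizes.

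Condition (3.5b) is sufficient but not necessary. For the power-law schedules of Example B.1, Proposition 3.2 covers every case in which the printed conclusion is true. We do not have an exact criterion for general kernels and schedules.

## A Proof of Theorem 3.1

The proof concerns two bounded sequences, neither of which involves $\theta_t$:

$$d_t=r_t+\gamma\max_uQ_{\theta^*}(x_{t+1},u)-Q_{\theta^*}(z_t),\qquad\rho_t(i)=2\big(1-\xi_i(z_t)\big)\ge0.$$

We first show that the iterates converge whenever certain weighted averages of these sequences tend to zero. We then show that they do so w.p.1.

### A.1 Boundedness and convergence of the iterates

Fix a trajectory on which $\hat\alpha_t(i)\to0$ and $\sum_t\hat\alpha_t(i)=\infty$ for all $i$. Choose $T$ so that $\hat\alpha_t(i)<1$ for all $i$ and all $t\ge T$. For a real sequence $v$ and $t\ge T$, define

$$w_t^i=\prod_{k=T}^{t-1}\frac1{1-\hat\alpha_k(i)},\qquad\langle v\rangle_t^i=\frac1{w_t^i}\sum_{k=T}^{t-1}w_{k+1}^i\hat\alpha_k(i)\,v_k.$$

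We have $w_t^i\uparrow\infty$ and $w_{k+1}^i\hat\alpha_k(i)=w_{k+1}^i-w_k^i$. So the weights are nonnegative, they add up to $1-1/w_t^i$, and each one tends to zero as $t\to\infty$. The elementary lemmas of Toeplitz and Kronecker give, respectively:

- **(T)** $\limsup_t\langle v\rangle_t^i\le\limsup_tv_t$. In particular, $v_t\to0$ implies $\langle v\rangle_t^i\to0$.
- **(K)** If $\sum_t\hat\alpha_t(i)v_t$ converges, then $\langle v\rangle_t^i\to0$.

**Lemma A.1.** *If $\langle d\rangle_t^i\to0$ and $\langle\rho(i)\rangle_t^i\to0$ for every $i$, then $\theta_t\to\theta^*$.*

**Proof** Let $\Delta_t=\theta_t-\theta^*$. The update (3.4a) can be written as

$$\Delta_{t+1}(i)=\big(1-\hat\alpha_t(i)\big)\Delta_t(i)+\hat\alpha_t(i)\big(d_t+e_t(i)\big), \tag{A.1}$$

where

$$e_t(i)=\gamma\big[\max_uQ_{\theta_t}(x_{t+1},u)-\max_uQ_{\theta^*}(x_{t+1},u)\big]+\big[\Delta_t(i)-\xi^\top(z_t)\Delta_t\big].$$

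By (3.2), the first bracket has absolute value at most $\|\Delta_t\|$. By (3.1), the second has absolute value at most

$$\Big(1-\xi_i(z_t)+\sum_{j\ne i}|\xi_j(z_t)|\Big)\|\Delta_t\|\le\rho_t(i)\|\Delta_t\|.$$

Multiplying (A.1) by $w_{t+1}^i$ and telescoping gives

$$\Delta_t(i)=\Delta_T(i)/w_t^i+\langle d\rangle_t^i+\langle e(i)\rangle_t^i.$$

For $t>T$, put $N_t=\max_{T\le k<t}\|\Delta_k\|$. Then

$$|\Delta_t(i)|\le\gamma\,\big\langle\|\Delta\|\big\rangle_t^i+\eta_t(1+N_t), \tag{A.2}$$

where $\eta_t=\max_i\big(|\Delta_T(i)|/w_t^i+|\langle d\rangle_t^i|+\langle\rho(i)\rangle_t^i\big)\to0$.

As soon as $\eta_t\le(1-\gamma)/2$, inequality (A.2) yields

$$\|\Delta_t\|\le\gamma N_t+(1-\gamma)\frac{1+N_t}2\le\max\{1,N_t\}.$$

Thus $\max\{1,N_t\}$ is eventually constant, and $L=\limsup_t\|\Delta_t\|$ is finite. Now (A.2) and (T) give $L\le\gamma L$, so $L=0$. □

### A.2 Convergence of the averages

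Let $q=2$ under (2.1). In the pointwise case, let $q>2$ be as in the theorem.

**Lemma A.2.** *Let $h_t$ be real functions of a transition, with $\mathbb E_\pi h_t(Y_0)=0$ and $\sum_t\|h_t\|_q^2<\infty$. Then $\sum_th_t(Y_t)$ converges w.p.1, from every initial law $\nu$.*

**Proof** For every $n$, convergence of the series depends only on $Y_n,Y_{n+1},\dots$. Its probabilities under $\nu$ and $\mu_X$ therefore differ by at most $\|\nu\mathsf P_\pi^n-\mu_X\|_{TV}$, which tends to zero. So we may assume that $\nu=\mu_X$.

Let $\mathcal F_t=\sigma(z_0,\dots,z_{t-1},x_t)$. For a centered $h\in L^q$, put $\bar h(x)=\mathbb E[h(Y_0)\mid x_0=x]$. Then $\mathbb E[h(Y_{t+k})\mid\mathcal F_t]=(\mathsf P_\pi^k\bar h)(x_t)$ and $\int\bar h\,d\mu_X=0$. Cauchy–Schwarz for the measure $|\mathsf P_\pi^k(x,\cdot)-\mu_X|\le\mathsf P_\pi^k(x,\cdot)+\mu_X$ gives, $\mu_X$-almost everywhere,

$$(\mathsf P_\pi^k\bar h)^2\le\delta_k\cdot\Big(\mathsf P_\pi^k(\bar h^2)+\int\bar h^2d\mu_X\Big).$$

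The last factor has $L^{q/2}$-norm at most $2\|h\|_q^2$, by Jensen's inequality and invariance. Integrating, and using Hölder's inequality with $1/s+2/q=1$, we get

$$\big\|\mathbb E[h(Y_{t+k})\mid\mathcal F_t]\big\|_2\le c_k\|h\|_q,\qquad c_k=\big(2\|\delta_k\|_s\big)^{1/2}. \tag{A.3}$$

The sequence $c_k$ is summable in both cases:

- Under (2.1), the operators $\zeta\mapsto(k+1)^4\big(\zeta\mathsf P_\pi^k-\zeta(\mathcal X)\mu_X\big)$ are pointwise bounded on the Banach space of finite signed measures. The uniform boundedness principle, evaluated at point masses, gives $\sup_x\delta_k(x)=O(k^{-4})$. Hence $c_k=O(k^{-2})$.
- In the pointwise case, $s<\infty$ and $\|\delta_k\|_s^s\le2^{s-1}\int\delta_k\,d\mu_X$ decays geometrically.

Now define, as a sum in $L^2$,

$$u_t=\sum_{k\ge0}\mathbb E[h_{t+k}(Y_{t+k})\mid\mathcal F_t].$$

By (A.3), $\|u_t\|_2\le\sum_kc_k\|h_{t+k}\|_q$. The triangle inequality in $\ell^2$ then gives

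$$\sum_t\|u_t\|_2^2\le\Big(\sum_kc_k\Big)^2\sum_t\|h_t\|_q^2<\infty.$$

In particular, $u_t\to0$ w.p.1. The variables $h_t(Y_t)+u_{t+1}-u_t$ are martingale differences with summable variances. Hence their partial sums, which equal $\sum_{t<n}h_t(Y_t)+u_n-u_0$, converge w.p.1. The lemma follows. □

We can now prove assertion 1. Fix $i$, and note that $\varepsilon_t\to0$ because $\sum_t\beta_t=\infty$.

By (3.5b), Lemma A.2 applies to $\hat\alpha_t(i)-\mathbb E_\pi\hat\alpha_t(i)$, so these terms tend to zero w.p.1. Also $\mathbb E_\pi\hat\alpha_t(i)\le\|\hat\alpha_t(i)\|_q\to0$. Thus $\hat\alpha_t(i)\to0$ w.p.1. Together with (3.5a), this puts almost every trajectory in the setting of Subsection A.1.

Let $f_t=f(Y_t)$ be either $d_t$ or $\rho_t(i)$, and define the numbers

$$m_t=\frac{\mathbb E_\pi[g_{\varepsilon_t}(z^i;z_t)f_t]}{\mathbb E_\pi[g_{\varepsilon_t}(z^i;z_t)]}.$$

We have $\mathbb E[d_t\mid z_t]=D(z_t)$, $D(z^i)=0$ and $\xi_i(z^i)=1$. So (3.3) gives $m_t\to0$ in both cases.

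The variables $\hat\alpha_t(i)(f_t-m_t)$ are functions of $Y_t$, are centered under $\mathbb E_\pi$, and are bounded in absolute value by $2\|f\|\hat\alpha_t(i)$. By (3.5b) and Lemma A.2, their series converges w.p.1. Then (K) and (T) give

$$\langle f\rangle_t^i=\langle f-m\rangle_t^i+\langle m\rangle_t^i\to0\quad\text{w.p.1}.$$

By Lemma A.1, $\theta_t\to\theta^*$ w.p.1.

### A.3 Limit of convergence and error bounds

Applying $\theta\mapsto Q_\theta$ to $\theta^*=\wp\mathbf HQ_{\theta^*}$ gives assertion 2. Since $Q^*=\mathbf HQ^*$,

$$\|Q_{\theta^*}-Q^*\|\le\|\mathcal P\mathbf HQ_{\theta^*}-\mathcal P\mathbf HQ^*\|+\|\mathcal PQ^*-Q^*\|\le\gamma\|Q_{\theta^*}-Q^*\|+\|\mathcal PQ^*-Q^*\|.$$

Rearranging gives assertion 3, and Theorem 3.1 is proved. □

## B Complements on the convergence conditions

Nothing in this appendix is used in the proof of Theorem 3.1.

### B.1 Proof of Proposition 3.2

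The hypotheses give $\hat\alpha_t(i)\to0$, so it suffices to check the two limits in Lemma A.1. Fix $i$.

Let $\varphi$ be $D$ or $2(1-\xi_i)$. Given $\eta>0$, continuity provides a neighborhood $U$ of $z^i$ with $|\varphi(z_t)|\le\eta+\|\varphi\|\,\mathbb I\{z_t\notin U\}$. By (K), the average of the indicator tends to zero. As $\eta$ is arbitrary, the averages of $\rho_t(i)$ and of $D(z_t)$ tend to zero.

It remains to average $n_t=d_t-D(z_t)$. This sequence is bounded by a constant $K$ and has conditional mean zero given $\mathcal G_t=\sigma(z_0,\dots,z_t)$. Put

$$b_t=\min\{\hat\alpha_t(i),1\},\qquad W_0=0,\qquad W_{t+1}=W_t+b_t(n_t-W_t).$$

Then $|W_t|\le K$. The binomial theorem, the bound $b_t^j\le b_t^{1+j/2}$ for $j\ge2$, and Young's inequality give

$$\begin{aligned}\mathbb E[W_{t+1}^{2m}\mid\mathcal G_t]&\le(1-2mb_t)W_t^{2m}+Cb_t\sum_{j=2}^{2m}b_t^{j/2}|W_t|^{2m-j}\\&\le(1-b_t)W_t^{2m}+C'b_t^{m+1},\end{aligned}$$

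where $C$ and $C'$ depend only on $m$ and $K$.

We use the Robbins–Siegmund theorem [13]: if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal G_t]\le V_t-A_t+B_t$ and $\sum_tB_t<\infty$ w.p.1, then w.p.1 $V_t$ converges and $\sum_tA_t<\infty$. It follows that $W_t^{2m}$ converges and $\sum_tb_tW_t^{2m}<\infty$. Since $\sum_tb_t=\infty$, we get $W_t\to0$. Finally, $\langle n\rangle_t^i=W_t-W_T/w_t^i\to0$. □

### B.2 Three counterexamples

Take $\mathcal X=[-1,1]$, a single action and independent uniform states $x_t$. Let $M=1$, $z^1=0$ and, except in Example B.2, $\xi_1\equiv1$. Use the Gaussian kernel normalized for the uniform law:

$$g_\varepsilon(0;y)=\frac{e^{-y^2/\varepsilon^2}}{Z_\varepsilon},\qquad Z_\varepsilon=\frac12\int_{-1}^1e^{-y^2/\varepsilon^2}dy\in[\varepsilon/e,\,\varepsilon]\quad\text{for }\varepsilon\le1.$$

The conditions of [8] on the chain, the policy, the basis and the kernel all hold. The update becomes

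$$\theta_{t+1}-\theta_t=\hat\alpha_t\big(r_t-(1-\gamma)\theta_t\big). \tag{B.1}$$

Time starts at any index large enough for the formulas below to be defined and to give $\varepsilon_t\le1$.

**Example B.1 (the printed conditions do not imply convergence).** Let $r_t=x_{t+1}$, $\alpha_t=t^{-\sigma}$ and $\varepsilon_t=t^{-\tau}$, with $1/2<\sigma<1$ and $0<\tau\le1$. Then $\beta_t\sim\tau/t$, so (3.6) holds.

Suppose that $\tau\ge\sigma$, and consider the events

$$E_t^\pm=\{|x_t|\le\varepsilon_t,\ \pm x_{t+1}\ge1/2\}.$$

For either sign, the events with even $t$ are independent, and their probabilities $\varepsilon_t/4$ are not summable. By the Borel–Cantelli lemma, both families occur infinitely often w.p.1. On these events $\hat\alpha_t\ge t^{\tau-\sigma}/e\ge1/e$, so (3.5a) holds as well.

If $\theta_t$ had a finite limit $\theta_\infty$, the increments (B.1) would tend to zero. Along $E_t^+$ this forces $(1-\gamma)\theta_\infty\ge1/2$, and along $E_t^-$ it forces $(1-\gamma)\theta_\infty\le-1/2$. So every hypothesis of [8, Theorem 3.1] holds, and yet w.p.1 the iterates do not converge.

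Suppose instead that $\tau<\sigma$. The variables $\hat\alpha_t\le e\,t^{\tau-\sigma}$ are independent and uniformly bounded, with means $\alpha_t$, so their sum diverges w.p.1. Their $m$th powers are summable for large $m$. Moreover, $\hat\alpha_t\le e\exp(-\eta^2t^{2\tau})$ when $|x_t|\ge\eta$. Hence Proposition 3.2 applies. In this family, the algorithm converges exactly when $\tau<\sigma$.

**Example B.2 (the sign in (3.1)).** Let $\xi_1\equiv-1$ and $r\equiv0$. Then $\theta_{t+1}=\big(1+(1-\gamma)\hat\alpha_t\big)\theta_t$. Under (3.5a), this diverges for every $\theta_0\ne0$.

**Example B.3 (unrestricted dependence on the data).** Let $r_t=x_t$, so that $\theta^*=0$, and let $\varepsilon_t^2=2/\log\log t$. Take $\alpha_t=1/t$ if $x_t\ge1/2$, and $\alpha_t=1/(t\log t)$ otherwise. Then $\beta_t\sim1/(2t\log t\log\log t)$, so (3.6) holds. Condition (3.5b) holds because $\hat\alpha_t\le e/(t\varepsilon_t)$.

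The variables $\hat\alpha_t(x_t-1/4)$ are independent and have summable variances. Since $g_{\varepsilon_t}\ge(\log t)^{-1/2}$ and $g_{\varepsilon_t}$ has mean 1, their means are at least

$$\frac1{16\,t\sqrt{\log t}}-\frac5{4\,t\log t}.$$

Their sum therefore tends to $+\infty$ w.p.1, which also gives (3.5a). If $\theta_t\to0$, the increments (B.1) would eventually be at least $\hat\alpha_t(x_t-1/4)$, forcing $\theta_t\to+\infty$. So w.p.1 the iterates do not converge to $\theta^*$.
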